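\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\subopt}{\mathtt{SubOpt}}
\newcommand{\dshift}{\mathtt{DistroShift}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Reward-Directed Conditional Diffusion via Least Squares:\\
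An Elementary Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan, Huang, Ni, Chen and Wang bounded the regret of a reward-conditioned diffusion model by an off-policy bandit term plus on-support and off-support diffusion errors. We give a short proof of their theorem and of the rates that accompany it. In whitened coordinates, conditional score matching is a least-squares problem that sees the data only through one $(d+1)\times(d+1)$ sample covariance, where $d$ is the latent dimension. The on-support reward depends on the sampler only through its mean, which obeys a linear equation. The proof therefore needs no covering numbers, change of measure or subspace recovery. It also removes the distribution-shift factor from the on-support error and permits the rate $n_1^{-1/2}$ in place of $n_1^{-1/6}$, for $n_1$ unlabeled samples. The original argument identifies two different target distributions. We prove the inequality as stated for one of them, and show that the other requires an explicit bias term.
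\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model can be steered towards high rewards by fitting a reward model on a small labeled set, using it to label a large unlabeled set, and learning to sample conditionally on the label. \citet{yuan} analyzed this procedure for a linear reward and Gaussian data on an unknown subspace. Their main theorem, \emph{Off-policy Regret of Generated Samples} \citep[Section 4.2]{yuan}, compares the mean reward of the output with the requested value.

Their argument has many layers. Reward learning is handled by a self-normalized martingale inequality \citep{abbasi}. Score estimation uses truncation, symmetrization, Dudley's integral and a covering of the score class. The distribution-recovery theorem of \citet{chen} then gives bounds on total variation and on a subspace angle. Finally, the learned subspace is aligned with the true one and total variation is converted into moments. Since every object in the model is linear or Gaussian, it is natural to ask:

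\begin{center}
\emph{Can the regret bound and its rates be obtained from first and second moments alone?}
\end{center}

\paragraph{Our Approach.} The proof consists of three computations. The normal equations of ridge regression give the bandit term. Comparing the empirical loss of the fitted score with that of the true score gives the score error. Differentiating the squared error of the sampler's mean gives the on-support error. The only result we import is the standard bound on the singular values of a Gaussian matrix.

\paragraph{Contributions.} We obtain the following.

\noindent 1). A self-contained proof of the regret theorem, with rates for the bandit and on-support terms (Theorem~\ref{thm:main}). It covers the discretized sampler and any realizable class of linear scores, convex or not.

\noindent 2). A correction. The proof in \citep{yuan} treats conditioning on the noisy pseudo-label as conditioning on the predicted reward. We handle both targets. For the former, the inequality is false unless a bias term is added.

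\noindent 3). As by-products, a Wasserstein bound and subspace-fidelity rates under the Gaussian design (Theorem~\ref{thm:ext}). The regret proof does not use them.

\section{Related Work}

\paragraph{Reward-Directed Diffusion.} The model, the algorithm and the three-term regret decomposition are due to \citet{yuan}, who build on \citet{chen}. The journal version \citep{li} keeps the decomposition and adds preference labels. \citet{fu} develop a nonparametric theory of conditional diffusion, and \citet{zheng} prove a covering-number bound for Gaussian-process pseudo-labels. We know of no earlier proof of the regret theorem with its rates that avoids the machinery described above.

\paragraph{Diffusion with Linear Scores.} Closest in spirit is \citet{guo}. They observe that training over \emph{all} affine scores amounts to fitting a Gaussian, and they study gradient guidance through the mean of the output. \citet{wang} reduce training of a particular low-rank model to PCA. Both works use an explicit description of the minimizer, which we do not need. \citet{pierret} solve the Gaussian backward dynamics for the exact score. \citet{hurault} give asymptotic error expansions for trained linear scores, and the kernel that we integrate in \eqref{eq:kernel} already appears in their variance formulas. That integrating the denoising loss over time is statistically efficient is explained by its link with maximum likelihood \citep{chewi}. Lemma~\ref{lem:score} is a deterministic finite-sample bound in the same vein.

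\paragraph{Least Squares and Contraction.} Comparing losses at the estimator and at the truth is the classical ``basic inequality'' of regression \citep{wainwright}. Contraction of the backward dynamics, through one-sided Lipschitz bounds or synchronous coupling, is standard in Wasserstein analyses \citep{kwon,gao}. We borrow both ideas. What we add is a choice of coordinates in which the first bounds exactly the quantity that the second requires.

\section{Reward-Directed Generation with Linear Scores}\label{sec:alg}

\noindent\textbf{Notation}: $\norm{\cdot}$ is the Euclidean or operator norm, $\norm{v}_M^2=v^\top Mv$, and $(v,c)$ is the column vector obtained by appending $c$ to $v$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. We write $\alpha=\alpha(t)=e^{-t/2}$ and $h=h(t)=1-e^{-t}$.

\subsection{Problem Setup}
We observe $n_1$ unlabeled points and $n_2$ labeled points in $\RR^D$, all drawn independently from $P_x$. The labels are $y_i=f^*(x_i)+\xi_i$, with independent noise $\xi_i\sim\Nor(0,\sigma^2)$ and $0<\sigma<1$. The assumptions are those of \citep{yuan}.

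\begin{assumption}\label{as:data}
Under $P_x$ we have $x=Az$, where $A\in\RR^{D\times d}$ satisfies $A^\top A=I_d$, and $z\sim\Nor(0,\Sigma)$ with $0\prec\lambda_{\min}I_d\preceq\Sigma\preceq I_d$.
\end{assumption}

\begin{assumption}\label{as:reward}
Let $x_\parallel=AA^\top x$ and $x_\perp=x-x_\parallel$. Then $f^*(x)=g^*(x_\parallel)+h^*(x_\perp)$. Here $g^*(x_\parallel)=\theta^{*\top}x_\parallel$ with $\theta^*=A\beta^*$ and $\norm{\beta^*}=1$, while $h^*$ is nondecreasing in $\norm{x_\perp}$ and $h^*(0)=0$.
\end{assumption}

Nothing below changes if $h^*$ enters $f^*$ as a penalty, with a minus sign.

\subsection{Algorithm}
The inputs are a target $a\in\RR$, a noise level $\nu>0$, times $0<t_0<T$ and a step size $\eta$.
\begin{enumerate}
\item \textbf{Reward learning.} Set $\hat f(x)=\hat\theta^\top x$, where $\hat\theta$ minimizes $\sum_{i\le n_2}(\theta^\top x_i-y_i)^2+\lambda\norm{\theta}^2$ with $\lambda=1$.
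\item \textbf{Pseudo-labeling.} Give each unlabeled $x_j$ the label $\hat y_j=\hat f(x_j)+\tilde\xi_j$, with independent $\tilde\xi_j\sim\Nor(0,\nu^2)$.
\item \textbf{Score matching.} Let $\hat s$ minimize, over a class $\cS$, the loss
\[
\hat\cL(s)=\int_{t_0}^T\frac1{n_1}\sum_{j=1}^{n_1}\EE_{\zeta\sim\Nor(0,I_D)}
\big\lVert s(\alpha x_j+\sqrt h\,\zeta,\hat y_j,t)+\zeta/\sqrt h\big\rVert^2\diff t .
\]
\item \textbf{Generation.} Let $W$ be a Wiener process and $\bar r=\eta\lfloor r/\eta\rfloor$. Output the law $\hat P_a$ of $Y_{T-t_0}$, where
\begin{equation}\label{eq:sampler}
\mathrm dY_r=\big[\tfrac12Y_{\bar r}+\hat s(Y_{\bar r},a,T-\bar r)\big]\diff r+\mathrm dW_r,
\qquad Y_0\sim\Nor(0,I_D).
\end{equation}
\end{enumerate}
Put $\hat\beta=A^\top\hat\theta$ and $\tau^2=\norm{\hat\beta}_\Sigma^2+\nu^2$. Given the labeled data, $\tau^2$ is the variance of a pseudo-label.

\subsection{The Score Class}
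Let $s^*(x,y,t)=\nabla_x\log p_t(x\mid\hat y=y)$ be the conditional score of the noised point $\alpha x+\sqrt h\,\zeta$. The rate in \citep[Appendices C.1 and D.1]{yuan} is derived for a class that contains $s^*$ and consists of maps
\begin{equation}\label{eq:encdec}
s(x,y,t)=\big(V\psi(V^\top x,y,t)-x\big)/h,\qquad V\in\RR^{D\times d},\quad V^\top V=I_d,
\end{equation}
with $\psi$ linear in its first two arguments and smooth in $t$. We need less.

\begin{assumption}\label{as:class}
The class $\cS$ contains $s^*$. Its members are linear in $(x,y)$, with coefficients that are Lipschitz in $t\in[t_0,T]$.
\end{assumption}

Write the learned drift as $\frac12x+\hat s(x,y,t)=N_t\,(x,y/\tau)$ for a matrix $N_t$. Let $K\ge1$ bound both $\norm{N_t}$ and the Lipschitz constant of $t\mapsto N_t$. This number is used only to choose the step size.

\section{Main Theory}\label{sec:main}

The regret of the output is $\subopt(\hat P_a;a)=a-\EE_{\hat P_a}[f^*(x)]$. It is analyzed through a target distribution, for which there are two candidates:
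\[
P_a^0=P(\,\cdot\mid\hat f(x)=a)\qquad\text{and}\qquad P_a=P(\,\cdot\mid\hat y=a).
\]
The main text of \citep{yuan} defines the target as $P_a$. Its appendix conditions on $\hat f(x)=a$ and uses that $\hat f$ has mean $a$ under the target, which is a property of $P_a^0$. We treat both. For a distribution $Q$ let $\Sigma_Q=\EE_Q[xx^\top]$ and $B(Q)=a-\EE_Q[\hat f(x)]$. Gaussian conditioning (Appendix~\ref{app:pre}) gives
\begin{equation}\label{eq:bias}
B(P_a^0)=0,\qquad B(P_a)=a\nu^2/\tau^2 .
\end{equation}
Let $X$ have the labeled points as rows, and let $\hat\Sigma_\lambda=(X^\top X+I_D)/n_2$.

\begin{theorem}[\textbf{Regret of Generated Samples}]\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:reward} hold. Fix $\delta\in(0,1)$ and put $\ell=d+\log(1/\delta)$. Each of the following holds with probability at least $1-2\delta$, simultaneously for all $a\in\RR$ and $Q\in\{P_a^0,P_a\}$.
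\begin{enumerate}
\item[(i)] With no further conditions,
\begin{align*}
\big|\subopt(\hat P_a;a)-B(Q)\big|\le{}&
\underbrace{2\sqrt{\Tr(\hat\Sigma_\lambda^{-1}\Sigma_Q)}\sqrt{\ell/n_2}}_{\cE_1(Q)}\\
&+\underbrace{\big|\EE_Q[g^*(x_\parallel)]-\EE_{\hat P_a}[g^*(x_\parallel)]\big|}_{\cE_2(Q)}
+\underbrace{\EE_{\hat P_a}[h^*(x_\perp)]}_{\cE_3}.
\end{align*}
\item[(ii)] If $n_2\ge C\ell/\norm{\beta^*}_\Sigma^2$, then $\tau\ge\norm{\hat\beta}_\Sigma\ge\frac12\norm{\beta^*}_\Sigma$ and
\[
\Tr(\hat\Sigma_\lambda^{-1}\Sigma_Q)\le2d+8a^2/\norm{\beta^*}_\Sigma^2 .
\]
\item[(iii)] If Assumption~\ref{as:class} holds, $n_1\ge Cd\ell$, $T\ge\log n_1$ and $\eta\le K^{-2}(n_1T)^{-1/2}$, then
\[
\cE_2(P_a)\le\frac{|a|}{\tau}\Big(\frac{t_0}{2}+C\sqrt{\frac{d\ell}{n_1}}\Big).
\]
\end{enumerate}
\end{theorem}

\paragraph{Implications and Discussions:}\mbox{}

\noindent 1). \emph{The original inequality.} Take $Q=P_a^0$ and $\delta=1/n_2$ in (i). Since $d+\log n_2=\cO(d\log n_2)$, we get
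\[
\subopt(\hat P_a;a)\le\sqrt{\Tr(\hat\Sigma_\lambda^{-1}\Sigma_Q)}\cdot\cO\Big(\sqrt{\frac{d\log n_2}{n_2}}\Big)+\cE_2(Q)+\cE_3 .
\]
This is the inequality of \citep{yuan}. It holds for every $t_0$ and $\nu$, and in particular for their choices $t_0=((Dd^2+D^2d)/n_1)^{1/6}$ and $\nu=D^{-1/2}$.

\smallskip
\noindent 2). \emph{The original rates.} With that $t_0$, parts (ii) and (iii) give
\[
\cE_2(P_a)=\tilde\cO\bigg(\frac{|a|}{\sqrt{\lambda_{\min}}}\Big(\frac{Dd^2+D^2d}{n_1}\Big)^{1/6}\bigg).
\]
This is the rate of \citep{yuan} with its factor $\dshift(a)$ replaced by $1$. In particular, the on-support error is linear in $|a|$ at every scale. Part (ii) is their trace bound. They print $\norm{\beta^*}_\Sigma$ without the square, but the case $d=1$ shows that the square is needed. Their statement leaves $T$ and $\eta$ unspecified, and (iii) supplies values.

\smallskip
\noindent 3). \emph{The bias is necessary for $Q=P_a$.} Fix $d$ and $D$, and take $\Sigma=I_d$, $h^*=0$, $a=1$ and the above $t_0,\nu$. Let $n_1,n_2\to\infty$, with $T$ and $\eta$ as in (iii). Then $\cE_1(P_a)$ and $\cE_2(P_a)$ tend to $0$ in probability, and $\hat\beta\to\beta^*$ by \eqref{eq:beta}. Part (i) now gives
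\[
\subopt(\hat P_a;a)\longrightarrow\frac{\nu^2}{1+\nu^2}=\frac1{D+1}.
\]
The right side of the display in item 1 tends to $0$ for $Q=P_a$, so that display is false for this target. For $Q=P_a^0$ the same loss sits inside $\cE_2$: comparing the means of the two targets gives $\cE_2(P_a^0)\le\cE_2(P_a)+|B(P_a)|/\norm{\hat\beta}_\Sigma$.

\smallskip
\noindent 4). \emph{A better tuning.} Small values of $t_0$ and $\nu$ carry no statistical cost and affect only the step size. Under the conditions of (ii) and (iii), the choices $t_0\le n_1^{-1/2}$ and $\nu^2\le1/n_2$ yield
\[
\subopt(\hat P_a;a)\le C\Big(\sqrt d+\frac{|a|}{\norm{\beta^*}_\Sigma}\Big)\sqrt{\frac{\ell}{n_2}}
+\frac{C|a|}{\norm{\beta^*}_\Sigma}\sqrt{\frac{d\ell}{n_1}}+\cE_3 .
\]

The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}.

\section{Extension to Distribution Estimation and Subspace Fidelity}\label{sec:ext}

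The same computations control the whole output distribution. Let $P_{a,t_0}$ be the law of $\alpha(t_0)x+\sqrt{h(t_0)}\,\zeta$ for independent $x\sim P_a$ and $\zeta\sim\Nor(0,I_D)$. Put $\kappa=\max\{1,|a|/\tau\}$.

\begin{theorem}[\textbf{Distribution and Subspace Recovery}]\label{thm:ext}
Let Assumptions~\ref{as:data}--\ref{as:class} hold, with $n_1\ge Cd\ell$, $t_0\le1$, $T\ge\log(Dn_1)$ and $\eta\le(K^2DTn_1)^{-1}$. With probability at least $1-\delta$, for all $a$,
\[
\mathsf W_2(\hat P_a,P_{a,t_0})\le C\kappa\sqrt{\frac{d\ell}{n_1}},\qquad
\EE_{\hat P_a}\norm{x_\perp}\le\sqrt{t_0D}+C\kappa\sqrt{\frac{d\ell}{n_1}},
\]
where $\mathsf W_2$ is the Wasserstein distance. If $\hat s$ has the form \eqref{eq:encdec}, then also
\[
\angle(V,A):=\fro{VV^\top-AA^\top}^2\le\frac{Ct_0\,d\ell}{\lambda_{\min}^2n_1}.
\]
\end{theorem}

The geometric mean of the last bound and the trivial bound $2d$ is $\tilde\cO(\lambda_{\min}^{-1}\sqrt{d^3/n_1})$. This implies the Gaussian-design rate $\tilde\cO(\lambda_{\min}^{-1}\sqrt{(Dd^2+D^2d)/n_1})$ of \citep[Section 4.1]{yuan}. The proof is in Appendix~\ref{app:ext}.

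\section{Conclusion}
The regret theorem for reward-directed diffusion follows from two least-squares inequalities and one differential inequality. This route sharpens the diffusion error and exposes a bias caused by pseudo-label noise. It relies on linearity of the score, so it does not address the separate non-Gaussian and nonparametric results of \citep{yuan}.

\appendix

\paragraph{Index of Appendices.}
\begin{itemize}
\item \S\ref{app:pre}\quad Preliminaries on the Gaussian Model
\item \S\ref{app:main}\quad Omitted Proofs in Section~\ref{sec:main}
\item \S\ref{app:ext}\quad Omitted Proofs in Section~\ref{sec:ext}
\end{itemize}

\section{Preliminaries on the Gaussian Model}\label{app:pre}

\paragraph{Conditional law and score.} Condition on the labeled data, and write $y$ for the pseudo-label of $x=Az$. The pair $(z,y)$ is centered Gaussian, so regressing $z$ on $y$ gives
\begin{equation}\label{eq:regress}
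x=b\,\frac y\tau+Lw',\qquad b=\frac{A\Sigma\hat\beta}{\tau},\qquad
L=A\Big(\Sigma-\frac{\Sigma\hat\beta\hat\beta^\top\Sigma}{\tau^2}\Big)^{1/2},
\end{equation}
where $w=(w',y/\tau)\sim\Nor(0,I_{d+1})$. The matrix under the root is positive definite because $\nu>0$. Thus $P_a=\Nor(ba/\tau,LL^\top)$. The same formula with $\nu=0$ describes $P_a^0$, since $\hat\beta\ne0$ almost surely. As $\hat\theta^\top b=\norm{\hat\beta}_\Sigma^2/\tau$, this proves \eqref{eq:bias}.

Given $y$, the noised point is Gaussian with mean $\alpha by/\tau$ and covariance $\Lambda_t=\alpha^2LL^\top+hI_D$. Moreover $bb^\top+LL^\top=A\Sigma A^\top\preceq I_D$. Hence
\begin{equation}\label{eq:score}
s^*(x,y,t)=-\Lambda_t^{-1}(x-\alpha by/\tau),\qquad\norm b\le1,\qquad hI_D\preceq\Lambda_t\preceq I_D .
\end{equation}

\paragraph{Sample covariance.} We use one concentration result.

\begin{fact}[{\citep[Corollary 5.35]{vershynin}}]\label{fact}
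Let $G\in\RR^{n\times p}$, $n\ge p$, have independent $\Nor(0,1)$ entries, and let $c\ge0$. With probability at least $1-2e^{-c^2/2}$, all singular values of $G$ lie within $\sqrt p+c$ of $\sqrt n$.
\end{fact}

Take $c^2=2\log(2/\delta)$. For $p\le d+1$ and $n\ge C\ell$, it follows that with probability at least $1-\delta$,
\begin{equation}\label{eq:cov}
\norm{G^\top G/n-I_p}\le\min\big\{\tfrac12,\ C\sqrt{\ell/n}\big\}.
\end{equation}

\section{Omitted Proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{The Regret Inequality: Proof of Theorem~\ref{thm:main}(i)}

Let $v=\hat\theta-\theta^*$, and let $\Pi$ be the orthogonal projection onto the column space of $X$. Its rank is at most $d$. The normal equations read $(X^\top X+I)v=X^\top\xi-\theta^*$. Pairing them with $v$ and applying Cauchy--Schwarz,
\[
\norm{Xv}^2+\norm v^2=\langle\Pi\xi,Xv\rangle-\langle\theta^*,v\rangle
\le\big(\norm{\Pi\xi}^2+1\big)^{1/2}\big(\norm{Xv}^2+\norm v^2\big)^{1/2}.
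\]
The $\chi^2$ moment generating function gives $\EE e^{\norm{\Pi\xi}^2/4}\le2^{d/2}$. By Markov's inequality, $\norm{\Pi\xi}^2\le2d+4\log(1/\delta)$ with probability at least $1-\delta$. On this event,
\begin{equation}\label{eq:ridge}
n_2\norm v_{\hat\Sigma_\lambda}^2=\norm{Xv}^2+\norm v^2\le4\ell .
\end{equation}
Let $\mu$ and $\hat\mu$ be the means of $Q$ and $\hat P_a$. Since $g^*(x_\parallel)=\theta^{*\top}x$, we have the identity
\[
\subopt(\hat P_a;a)-B(Q)=v^\top\mu+\theta^{*\top}(\mu-\hat\mu)-\EE_{\hat P_a}[h^*(x_\perp)] .
\]
The last two terms have absolute values $\cE_2(Q)$ and $\cE_3$. For the first, \eqref{eq:ridge} and $\mu\mu^\top\preceq\Sigma_Q$ give $|v^\top\mu|\le\norm v_{\hat\Sigma_\lambda}\norm\mu_{\hat\Sigma_\lambda^{-1}}\le\cE_1(Q)$. \qed

\subsection{Bounding $\cE_1$: Proof of Theorem~\ref{thm:main}(ii)}

Write $X=ZA^\top$. Since $\norm{\beta^*}_\Sigma\le1$, we may apply \eqref{eq:cov} to $Z\Sigma^{-1/2}$, and we get $Z^\top Z\succeq n_2\Sigma/2$. Together with \eqref{eq:ridge}, this yields
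\begin{equation}\label{eq:beta}
\norm{\hat\beta-\beta^*}_\Sigma^2\le2\norm{Xv}^2/n_2\le8\ell/n_2\le\norm{\beta^*}_\Sigma^2/4,
\end{equation}
which proves the first claim. Next, $A^\top\hat\Sigma_\lambda^{-1}A=n_2(Z^\top Z+I_d)^{-1}\preceq2\Sigma^{-1}$. By \eqref{eq:regress}, both targets satisfy $\Sigma_Q\preceq A\big(\Sigma+a^2\Sigma\hat\beta\hat\beta^\top\Sigma/\norm{\hat\beta}_\Sigma^4\big)A^\top$. Therefore $\Tr(\hat\Sigma_\lambda^{-1}\Sigma_Q)\le2d+2a^2/\norm{\hat\beta}_\Sigma^2$, and the second claim follows from the first. \qed

\subsection{Conditional Score Matching Error}

Define the whitened input
\[
u=u_t(x,y)=\big(\Lambda_t^{-1/2}(x-\alpha by/\tau),\ y/\tau\big).
\]
This is an invertible linear function of $(x,y)$. Hence $\hat s-s^*=M_tu$ for some matrices $M_t\in\RR^{D\times(D+1)}$. Let $w_j$ be the vector $w$ of \eqref{eq:regress} for the $j$th pseudo-labeled pair, and put
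\[
\epsilon^2=\int_{t_0}^T\fro{M_t}^2\diff t,\qquad H=\frac1{n_1}\sum_{j=1}^{n_1}w_jw_j^\top-I_{d+1}.
\]

\begin{lemma}\label{lem:score}
If $\norm H\le\frac12$, then $\epsilon\le4\fro H$.
\end{lemma}

\begin{proof}
Let $\hat\EE$ average over the sample and over $\zeta$. Evaluate $u$ and the residual $q=s^*+\zeta/\sqrt h$ at the noised pair $(\alpha x+\sqrt h\,\zeta,y)$. By \eqref{eq:regress} and \eqref{eq:score},
\begin{align*}
u&=J_tw+(\sqrt h\,\Lambda_t^{-1/2}\zeta,0), & J_t&:=\diag(\alpha\Lambda_t^{-1/2}L,\ 1),\\
q&=-R_tw+h^{-1/2}\alpha^2\Lambda_t^{-1}LL^\top\zeta, & R_t&:=[\,\alpha\Lambda_t^{-1}L\quad0\,].
\end{align*}
The definition of $\Lambda_t$ gives $J_tJ_t^\top+\diag(h\Lambda_t^{-1},0)=I$, so $\norm{J_t}\le1$. Cross terms between $w$ and $\zeta$ average to zero. The $\zeta$-terms contribute $I-J_tJ_t^\top$ to $\hat\EE[uu^\top]$, and they contribute $[\,\alpha^2\Lambda_t^{-1}LL^\top\Lambda_t^{-1/2}\ \ 0\,]=R_tJ_t^\top$ to $\hat\EE[qu^\top]$. Since $\hat\EE[ww^\top]=I+H$, we obtain
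\[
\hat\EE[uu^\top]=I+J_tHJ_t^\top\succeq\tfrac12I,\qquad\hat\EE[qu^\top]=-R_tHJ_t^\top .
\]
The loss is quadratic, and $\hat s$ does at least as well as $s^*$. Therefore
\begin{equation}\label{eq:basic}
0\ge\hat\cL(\hat s)-\hat\cL(s^*)
=\int_{t_0}^T\hat\EE\big[\norm{M_tu}^2+2\langle q,M_tu\rangle\big]\diff t
\ge\frac{\epsilon^2}2-2\epsilon\Big(\int_0^\infty\fro{R_tH}^2\diff t\Big)^{1/2}.
\end{equation}
Work in an eigenbasis of $L^\top L$, which does not depend on $t$. There $R_t^\top R_t$ is diagonal, with an entry $\alpha^2\gamma/(\alpha^2\gamma+h)^2$ for each eigenvalue $\gamma>0$ and a final entry $0$. Now
\begin{equation}\label{eq:kernel}
\int_0^\infty\frac{\alpha^2\gamma}{(\alpha^2\gamma+h)^2}\diff t
=\Big[\frac{h}{\alpha^2\gamma+h}\Big]_{t=0}^{t=\infty}=1 .
\end{equation}
So $\int_0^\infty R_t^\top R_t\diff t\preceq I$, and the last integral in \eqref{eq:basic} is at most $\fro H^2$.
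\end{proof}

Given the labeled data, the $w_j$ are independent standard Gaussians. By \eqref{eq:cov} and $\fro H\le\sqrt{d+1}\,\norm H$, with probability at least $1-\delta$,
\begin{equation}\label{eq:eps}
\epsilon\le C\sqrt{d\ell/n_1}.
\end{equation}

\subsection{Bounding $\cE_2$: Proof of Theorem~\ref{thm:main}(iii)}\label{app:mean}

Fix data for which \eqref{eq:eps} holds. Write $t=T-r$ and $\bar t=T-\bar r$, and let a dot denote $\mathrm d/\mathrm dr$. By \eqref{eq:sampler}, the mean $m_r=\EE Y_r$ satisfies
\[
m_0=0,\qquad\dot m_r=N_{\bar t}\,(m_{\bar r},a/\tau).
\]
Both $m_r$ and the mean $ba/\tau$ of $P_a$ are linear in $a$. So it suffices to treat $a=\tau$.

\paragraph{The error equation.} Let $\Delta_r=m_r-\alpha(t)b$ and $S=\max_{r\le T-t_0}\norm{\Delta_r}^2$. Write $\dot m_r=N_t\,(m_r,1)+e_r$, where
\begin{equation}\label{eq:euler}
e_r=(N_{\bar t}-N_t)(m_{\bar r},1)-N_t\,(m_r-m_{\bar r},0)
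\end{equation}
is the discretization error. By the definition of $K$, we have $\norm{e_r}\le2K^2\eta\norm{(m_{\bar r},1)}$. Since $\norm{(m_{\bar r},1)}^2\le3(S+1)$, our choice of $\eta$ gives $T\norm{e_r}^2\le12(S+1)/n_1$. Substituting $\hat s=s^*+M_tu$ and $\dot\alpha=\alpha/2$, we find
\begin{equation}\label{eq:ode}
\dot\Delta=\big(\tfrac12I-\Lambda_t^{-1}\big)\Delta+M_t\,(\Lambda_t^{-1/2}\Delta,0)+p,
\end{equation}
with forcing term $p=M_t\,(0,1)+e_r$.

\paragraph{Contraction.} Put $\omega=\norm{\Lambda_t^{-1/2}\Delta}$. Then $\omega\ge\norm\Delta$, because $\Lambda_t\preceq I$. For any forcing term $p$, equation \eqref{eq:ode} therefore implies
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dr}\norm\Delta^2
\le-\omega^2+2\omega\big(\norm{M_t}\norm\Delta+\norm p\big)
\le2\norm{M_t}^2\norm\Delta^2+2\norm p^2 .
\end{equation}
Integrate this from $0$ to the point where $S$ is attained. As $\norm{\Delta_0}^2\le e^{-T}\le1/n_1$,
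\[
S\le\frac1{n_1}+2\epsilon^2S+4\epsilon^2+\frac{48(S+1)}{n_1}\le\Big(4\epsilon^2+\frac{49}{n_1}\Big)(S+1).
\]
By \eqref{eq:eps} and $n_1\ge Cd\ell$, the coefficient of $S+1$ is at most $\frac12$. Hence $S\le8\epsilon^2+98/n_1\le Cd\ell/n_1$. Finally,
\[
\cE_2(P_a)=|\theta^{*\top}(b-m_{T-t_0})|\le1-\alpha(t_0)+\sqrt S\le\frac{t_0}2+C\sqrt{\frac{d\ell}{n_1}} .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Omitted Proofs in Section~\ref{sec:ext}}\label{app:ext}

We prove Theorem~\ref{thm:ext} on the event \eqref{eq:eps}.

\paragraph{Wasserstein distance.} We repeat Appendix~\ref{app:mean} with the noise retained. Let $\bar a=a/\tau$. With the same $W$ and $Y_0$ as in \eqref{eq:sampler}, define
\[
\mathrm dU_r=(\tfrac12I-\Lambda_t^{-1})U_r\diff r+\mathrm dW_r,\qquad U_0=\Lambda_T^{1/2}Y_0 .
\]
Since $\dot\Lambda_t=\Lambda_t-I$, the matrix $\Lambda_t$ solves the covariance equation of this linear SDE. Thus $U_r\sim\Nor(0,\Lambda_t)$, and $\alpha b\bar a+U_r$ has law $P_{a,t_0}$ at $r=T-t_0$.

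Set $\Delta_r=Y_r-\alpha b\bar a-U_r$ and $S=\max_r\EE\norm{\Delta_r}^2<\infty$. The Wiener terms cancel, so $\Delta$ satisfies \eqref{eq:ode} with
\[
p=M_t\,(\Lambda_t^{-1/2}U_r,\bar a)+e_r,
\]
where $e_r$ is given by \eqref{eq:euler} with $Y$ and $\bar a$ in place of $m$ and $1$. The first term of $p$ has second moment at most $\kappa^2\fro{M_t}^2$. For the second,
\[
\norm{e_r}\le2K^2\eta\norm{(Y_{\bar r},\bar a)}+K\norm{W_r-W_{\bar r}},\qquad
\EE\norm{(Y_{\bar r},\bar a)}^2\le5D(S+\kappa^2).
\]
As $K^2\eta\le1$, these give $T\,\EE\norm{e_r}^2\le42K^2\eta DT(S+\kappa^2)\le42(S+\kappa^2)/n_1$. Also $0\preceq I-\Lambda_T^{1/2}\preceq e^{-T}I$, so $\EE\norm{\Delta_0}^2\le e^{-T}(D+\kappa^2)\le2\kappa^2/n_1$. Integrating \eqref{eq:energy} and taking expectations,
\[
S\le\big(4\epsilon^2+170/n_1\big)(S+\kappa^2).
\]
As before, this yields $\mathsf W_2^2(\hat P_a,P_{a,t_0})\le S\le C\kappa^2d\ell/n_1$.

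\paragraph{Distance to the subspace.} Under $P_{a,t_0}$ we have $\EE\norm{x_\perp}^2=h(t_0)(D-d)\le t_0D$. The map $x\mapsto\norm{x_\perp}$ is $1$-Lipschitz, so the second bound follows from the first.

\paragraph{Subspace angle.} Let $(x,y)$ be a fresh pseudo-labeled pair and $x'=\alpha x+\sqrt h\,\zeta$. Then $u=u_t(x',y)$ is standard Gaussian. Put $\Pi_\perp=I-VV^\top$. The form \eqref{eq:encdec} gives $\Pi_\perp(\hat s+x'/h)=0$, while differentiating the Gaussian kernel gives Tweedie's formula $s^*+x'/h=(\alpha/h)\EE[x\mid x',y]$. Subtracting, and then using Jensen's inequality,
\[
\fro{M_t}^2\ge\EE\norm{\Pi_\perp M_tu}^2
=\frac{\alpha^2}{h^2}\EE\big\lVert\Pi_\perp\EE[x\mid x',y]\big\rVert^2
\ge\frac{\alpha^2}{h^2}\EE\big\lVert\Pi_\perp\EE[x\mid x']\big\rVert^2 .
\]
The covariance of $\EE[x\mid x']$ is $\alpha^2A\Sigma^2(\alpha^2\Sigma+hI)^{-1}A^\top\succeq\alpha^2\lambda_{\min}^2AA^\top$. Moreover $\fro{\Pi_\perp A}^2=\angle(V,A)/2$ and $\alpha^2/h=1/(e^t-1)$. Since $t_0\le1$ and $T\ge2$,
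\[
\epsilon^2\ge\frac{\lambda_{\min}^2\angle(V,A)}2\int_{t_0}^{2t_0}\frac{\mathrm dt}{(e^t-1)^2}
\ge\frac{\lambda_{\min}^2\angle(V,A)}{2(e^2-1)^2\,t_0}.
\]
The claim now follows from \eqref{eq:eps}. \qed

\end{document}
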